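# Lower Bounds for Characterizing Preferential-discriminative Consequence Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

A preferential-discriminative consequence relation accepts a formula when the preferred models of the premises all satisfy it and do not all satisfy its negation. Ben-Naim characterized the plain preferential relations in every semantic structure, but the discriminative ones only in certain structures with De Morgan connectives. We show that conditions of his kind, and much stronger ones, cannot cover all structures.

Our main example is the three-valued logic $J_3$ with negation as its only connective. Over $\kappa$ atoms, $\kappa$ infinite, its preferential-discriminative relations are not characterized by any condition built with conjunctions and disjunctions of at most $2^\kappa$ terms, however deeply nested, whereas $(2^\kappa)^+$ terms suffice. Over $n$ atoms, a first-order characterization of their tables needs $\Omega(n/\log n)$ quantifiers, and $O(n)$ suffice.

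In finite structures satisfying Ben-Naim's assumption $(A2)$, the laws of conjunction and double negation yield first-order characterizations of all six of his discriminative families. Neither law can be omitted from this statement. Without double negation, recognizing the definability preserving relations from their tables is NP-complete.

## 1 Introduction

A reasoner with incomplete information may rely on the preferred models of what it knows [KLM90]. If the information is also contradictory, it may use many-valued models, and it may withhold each conclusion whose negation follows as well. These three decisions give the *preferential-discriminative* consequence relations of Ben-Naim [BN05a].

That paper characterizes the plain preferential relations without any assumption on the underlying logic. For six families of discriminative relations, it assumes finitely many valuations $(A1)$ and five laws for $\neg,\vee,\wedge$, together called $(A3)$. Three of the families also need a condition $(A2)$, which follows from excluded middle. Yet negation is the only connective in the definition of a discriminative relation. It is therefore natural to ask whether $(A3)$ is merely a convenience of the proof.

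Several limits on characterizations are known. Schlechta showed that, in an infinite classical language, preferential relations cannot be characterized by simple universal conditions of limited size [Sch04, Proposition 5.2.15]. Ben-Naim obtained results of this type for pivotal relations [BN05b] and distance operators [BN06]. Turán and Yaggie used finite model theory to exclude finite sets of postulates for certain revision operators [TY14]. In these results, the premises are quantified universally. Alternating quantifiers can escape such a bound: the preferential relations themselves are characterized in this way in [BN05a, Section 3.2]. Closer to our setting, Gabbay and Schlechta showed that Cumulativity splits into infinitely many conditions when disjunction is absent [GS08].

Our main result is that, **in the fragment of $J_3$ with negation only and $\kappa\geq\aleph_0$ atoms, the least width of a condition characterizing the preferential-discriminative relations is exactly $(2^\kappa)^+$.** Width bounds the number of terms in each conjunction or disjunction. The lower bound allows arbitrary alternations of quantifiers over formulas, sets of formulas and valuations. It also allows arbitrary auxiliary predicates and inductive definitions of any fixed length below $(2^\kappa)^+$. Width $2^\kappa$ suffices for the plain relations in the same fragment, so the difficulty comes from discrimination. We know of no earlier lower bound specific to the discriminative families.

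Section 2 recalls the framework and defines the conditions we allow. Section 3 proves the main result, its finite counterpart, and further bounds for finite structures with binary connectives. Section 4 concludes.

## 2 Background

### 2.1 Semantic structures

We use the framework of [BN05a].

**Definition 1.** A *semantic structure* is a triple $\langle\mathcal F,\mathcal V,\models\rangle$, where $\mathcal F$ is the set of formulas of a language with a unary connective $\neg$, $\mathcal V$ is a non-empty set of valuations, and ${\models}\subseteq\mathcal V\times\mathcal F$. Let $M_\Gamma$ be the set of valuations satisfying all of $\Gamma\subseteq\mathcal F$. For $X\subseteq\mathcal V$, put
$$T(X)=\{\alpha:X\subseteq M_\alpha\},\qquad T_d(X)=\{\alpha\in T(X):\neg\alpha\notin T(X)\}.$$
The *definable* sets form $\mathbf D=\{M_\Gamma:\Gamma\subseteq\mathcal F\}$. We also put $\mathbf C=\{X:T_d(X)=T(X)\}$.

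The set $\mathrm{cl}(X)=M_{T(X)}$ is the least definable superset of $X$. It has the same $T$ and $T_d$ as $X$.

**Definition 2.** We consider the following assumptions.

- $(A1)$: $\mathcal V$ is finite. We then call the structure *finite*.
- $(A2)$: if $V\in\mathbf D$ and $\alpha,\neg\alpha\notin T(V)$, then $V\cap M_\alpha\not\subseteq M_{\neg\alpha}$.
- $(\vee)$: $M_{\alpha\vee\beta}=M_\alpha\cup M_\beta$.
- $(\wedge)$: $M_{\alpha\wedge\beta}=M_\alpha\cap M_\beta$.
- $(\neg\neg)$: $M_{\neg\neg\alpha}=M_\alpha$.
- $(A3)$: the last three laws hold, and so do $M_{\neg(\alpha\vee\beta)}=M_{\neg\alpha\wedge\neg\beta}$ and $M_{\neg(\alpha\wedge\beta)}=M_{\neg\alpha\vee\neg\beta}$.

All our examples satisfy *excluded middle*, $M_\alpha\cup M_{\neg\alpha}=\mathcal V$. This implies $(A2)$, since any element of $V\setminus M_{\neg\alpha}$ then lies in $M_\alpha$.

**Definition 3.** For a set $\mathcal A$ of atoms, the formulas of the structure $\mathcal J(\mathcal A)$ are the atoms preceded by any number of negations. Its valuations are all functions from $\mathcal A$ to $\{\mathbf t,\mathbf f,\top\}$. As in $J_3$, negation exchanges $\mathbf t$ and $\mathbf f$ and fixes $\top$, and a formula is satisfied when its value is $\mathbf t$ or $\top$.

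This structure satisfies excluded middle and $(\neg\neg)$.

**Notation 4.** In $\mathcal J(\mathcal A)$, we cancel double negations and speak of *literals*. The opposite of $\ell$ is $\bar\ell$. We identify a valuation with the set of literals to which it gives the value $\mathbf t$. Thus the valuations are the sets $x$ of literals without an opposite pair, and $x\models\ell$ iff $\bar\ell\notin x$. For any set $L$ of literals, put
$$[L]=\{x\in\mathcal V:x\subseteq L\},\qquad\delta(L)=\{\ell\in L:\bar\ell\notin L\}.$$
Then $M_\Gamma=[\{\ell:\bar\ell\notin\Gamma\}]$. Hence $L\mapsto[L]$ is an order isomorphism from the sets of literals onto $\mathbf D$. Moreover,
$$T_d(X)=\delta\left(\textstyle\bigcup X\right).$$

### 2.2 Preferential-discriminative consequence relations

**Definition 5.** A *choice function* assigns a set $\mu(V)\subseteq V$ to each $V\in\mathbf D$. With $V,W$ ranging over $\mathbf D$, it is

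- *coherent* if $V\subseteq W$ implies $\mu(W)\cap V\subseteq\mu(V)$;
- *locally monotonic* (LM) if $\mu(W)\subseteq V\subseteq W$ implies $\mu(V)\subseteq\mu(W)$;
- *definability preserving* (DP) if $\mu(V)\in\mathbf D$ for all $V$;
- *coherency preserving* (CP) if $V\in\mathbf C$ implies $\mu(V)\in\mathbf C$.

For a relation $\mid\!\sim$ between sets of formulas and formulas, write ${\mid\!\sim}(\Gamma)=\{\alpha:\Gamma\mid\!\sim\alpha\}$. We say that $\mu$ *represents* $\mid\!\sim$ if ${\mid\!\sim}(\Gamma)=T_d(\mu(M_\Gamma))$ for all $\Gamma$. A relation is *preferential-discriminative* (PD) if a coherent choice function represents it. Further prefixes, such as CP DP, impose the named properties on that function.

The *six families* of [BN05a] are the PD, DP PD and DP LM PD relations, and their three CP versions.

### 2.3 Characterizations

**Definition 6.** Let $\lambda$ be an infinite cardinal. An *expression of width $\lambda$* is built inductively from basic statements by negation and by conjunctions and disjunctions of at most $\lambda$ terms. In a fixed structure, a *$\lambda$-condition* is such an expression whose basic statements are "$\Gamma\mid\!\sim\alpha$", for fixed $\Gamma$ and $\alpha$. It *characterizes* the family of relations that make it true.

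**Remark 7.** Suppose $|\mathcal F|=\kappa\geq\aleph_0$ and $|\mathcal V|\leq\lambda=2^\kappa$. A quantifier over formulas, sets of formulas, valuations, or $\kappa$-sequences of these is a conjunction or disjunction of at most $\lambda$ terms. A predicate independent of $\mid\!\sim$ becomes a truth value once its arguments are fixed. A term ${\mid\!\sim}(\Gamma)$ can be replaced by a quantified set of formulas that is asserted to equal it.

Consequently, all the conditions $({\mid\!\sim}0)$–$({\mid\!\sim}12)$ of [BN05a] are $\lambda$-conditions. The inductively defined set $H(\Gamma)$ occurring there is handled stage by stage, followed by a countable disjunction. Any universal requirement on $\kappa$ premise sets and their sets of conclusions is also a $\lambda$-condition.

In finite structures we count quantifiers instead.

**Definition 8.** Assume $(A1)$. The *type* of $\alpha$ is the pair $(M_\alpha,M_{\neg\alpha})$. A relation is *regular* if the truth of $\Gamma\mid\!\sim\alpha$ depends only on $M_\Gamma$ and the type of $\alpha$. Every PD relation is regular. A regular relation is a finite *table* with entries $V\mid\!\sim\alpha$, indexed by definable sets and types. As input to an algorithm, a table comes with the lists of valuations, definable sets and types.

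A *first-order condition* is a prenex sentence with variables over these three sorts. Its atomic formulas are $V\mid\!\sim\alpha$, with $V,\alpha$ variables, and arbitrary predicates independent of $\mid\!\sim$. It *characterizes* the family of regular relations satisfying it.

In our lower bounds, both the sentence and its predicates may depend on the structure.

### 2.4 Trees

**Definition 9.** A *tree* over a set $R$ is a non-empty set $Z$ of finite words over $R$ that is closed under prefixes. Its root is the empty word $\varepsilon$. A node is *even* if its length is even, and the *children* of $t$ are the words $tr$ with $r\in R$.

A set $S$ of even nodes of $Z$ is *safe* if, whenever $t\in S$ and $s\in Z$ is a child of $t$, some child of $s$ is in $S$. A node is *winning* if it belongs to a safe set. The tree is *winning* if its root is.

Unions of safe sets are safe. So an even node of $Z$ is winning iff each of its children in $Z$ has a winning child. Whether it is winning depends only on the nodes extending it.

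**Notation 10.** Let $N=2^K$ with $K\geq1$. Call $z\in\{0,1\}^N$ *even* if it has an even number of ones. Apply recursively the identities
$$a\oplus b=(a\vee b)\wedge(\neg a\vee\neg b),\qquad\neg(a\oplus b)=(a\vee\neg b)\wedge(\neg a\vee b).$$
They express "$z$ is even" by a complete binary formula of height $2K$. Its even inner nodes are conjunctions, its odd nodes are disjunctions, and its leaves are bits of $z$ or their negations.

Let $Z_z$ consist of all binary words of length less than $2K$, together with the leaves that are true under $z$. Then $Z_z$ is winning iff $z$ is even.

## 3 Contributions

We first give upper bounds:

- for the PD relations in any structure (Section 3.1);
- for the six families under $(A1)$, $(A2)$, $(\wedge)$ and $(\neg\neg)$ (Section 3.2).

We then give lower bounds, all in structures satisfying $(A2)$:

- for the PD and CP PD relations in $\mathcal J(\mathcal A)$, finite or infinite (Section 3.3, the main result);
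- for the four families without LM, in certain finite structures with $(\wedge)$ and $(\vee)$ (Section 3.4);
- for the four DP families, in certain finite structures with $(\wedge)$ (Section 3.5).

### 3.1 The general case

The next definition alternates two ways of discarding valuations. Both come from [BN05a]. Step (a) is the operator $\mu_f$ of its Section 3.2, itself inspired by [Sch04]. Step (b) is the construction of the sets $M^i_\Gamma$ in its Section 3.3.

**Definition 11.** Given $\mid\!\sim$, put $\nu_0(\Gamma)=M_\Gamma\cap M_{{\mid\!\sim}(\Gamma)}$. Let $\nu_{\xi+1}(\Gamma)$ consist of those $v\in\nu_\xi(\Gamma)$ such that

- (a) $v\in\nu_\xi(\Delta)$ whenever $v\in M_\Delta\subseteq M_\Gamma$;
- (b) $v\in M_{\neg\alpha}$ whenever $\alpha\notin{\mid\!\sim}(\Gamma)$ and $\nu_\xi(\Gamma)\subseteq M_\alpha$.

At limit ordinals, take intersections. Let $\nu$ be the eventual value of this decreasing sequence. Consider the condition

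$(P_\xi)$: if $\Gamma\mid\!\sim\alpha$, then $\nu_\xi(\Gamma)\not\subseteq M_{\neg\alpha}$.

**Proposition 12.** In any semantic structure:

(0) A relation is PD iff it satisfies $(P_\xi)$ for every ordinal $\xi$.

(1) If $\lambda$ is infinite and $|\mathcal V|,2^{|\mathcal F|}\leq\lambda$, then each $(P_\xi)$ with $\xi<\lambda^+$ is a $\lambda$-condition. Their conjunction characterizes the PD relations.

(2) Under $(A1)$, PD tables are recognizable in polynomial time. If chains in $\mathbf D$ have at most $j$ members, a first-order condition with $5j+3$ quantifiers characterizes them.

**Proof.** *Proof of (0).* Direction "$\to$". Let a coherent $\mu$ represent $\mid\!\sim$. We claim that $\mu(M_\Gamma)\subseteq\nu_\xi(\Gamma)$ for all $\xi$ and $\Gamma$. The initial and limit steps are immediate. At a successor step, coherence gives (a). Under the hypotheses of (b), $\alpha$ belongs to $T(\mu(M_\Gamma))\setminus T_d(\mu(M_\Gamma))$, so $\mu(M_\Gamma)\subseteq M_{\neg\alpha}$. This proves the claim, and $(P_\xi)$ follows.

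Direction "$\leftarrow$". By (a), $\nu(\Gamma)\cap M_\Delta\subseteq\nu(\Delta)$ whenever $M_\Delta\subseteq M_\Gamma$. Thus $\nu(\Gamma)$ depends only on $M_\Gamma$ and defines a coherent choice function. By (b), $T_d(\nu(\Gamma))\subseteq{\mid\!\sim}(\Gamma)$. The definition of $\nu_0$ and the conditions $(P_\xi)$ give the reverse inclusion.

*Proof of (1).* By induction on $\xi<\lambda^+$, each statement $v\in\nu_\xi(\Gamma)$ is a $\lambda$-condition. Hence so is $(P_\xi)$. There are at most $\lambda$ pairs $(\Gamma,v)$ to discard, so the sequence stabilizes before $\lambda^+$.

*Proof of (2).* For a regular relation we may index $\nu_\xi$ by $\mathbf D$. The sequence stabilizes within $|\mathbf D||\mathcal V|$ steps, which gives the algorithm.

Call $w\in V$ *available in $V$* if $w\in\nu(W)$ for every definable $W$ with $w\in W\subsetneq V$. We claim that $v\in\nu(V)$ iff there is $X\in\mathbf D$ such that:

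- $v\in X\subseteq V$, and $v$ is available in $V$;
- $T_d(X)\subseteq{\mid\!\sim}(V)\subseteq T(X)$;
- for each $\alpha\notin T(X)$, some $w\in X\setminus M_\alpha$ is available in $V$.

If $v\in\nu(V)$, take $X=\mathrm{cl}(\nu(V))$. Conversely, let $Y$ be the set of elements of $X$ available in $V$. Then $v\in Y$ and $T(Y)=T(X)$. Induction gives $Y\subseteq\nu_\xi(V)$ for all $\xi$: step (a) follows from availability and the induction hypothesis, and step (b) from $T_d(Y)\subseteq{\mid\!\sim}(V)$.

The claim expresses $v\in\nu(V)$ with the prefix $\exists X\,\forall\alpha\,\exists w\,\forall u\,\forall W$, where $w=v$ may be taken when $\alpha\in T(X)$. The only occurrence of $\nu$ is in the clause "if $u\in\{v,w\}$ and $u\in W\subsetneq V$, then $u\in\nu(W)$". Unfolding this $j$ times eliminates $\nu$. Three more quantifiers say that $V\mid\!\sim\alpha$ always implies $\nu(V)\not\subseteq M_{\neg\alpha}$. ∎

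### 3.2 The finite case with conjunction and double negation

Two of the five laws in $(A3)$ make the iteration unnecessary.

**Proposition 13.** Each of the six families is characterized by one first-order condition, the same in all structures satisfying $(A1)$, $(A2)$, $(\wedge)$ and $(\neg\neg)$.

**Proof.** We first show that $T_d$ is injective on $\mathbf D$. Let $X,Y\in\mathbf D$ with $Y\not\subseteq X$. As $X\neq\mathcal V$, $(A1)$ and $(\wedge)$ give a formula $\alpha$ with $X=M_\alpha$.

If $X\not\subseteq M_{\neg\alpha}$, then $\alpha\in T_d(X)\setminus T_d(Y)$. Otherwise $Y\cap M_\alpha\subseteq M_{\neg\alpha}$. Since $\alpha\notin T(Y)$, $(A2)$ then gives $\neg\alpha\in T(Y)$. By $(\neg\neg)$, we obtain $\neg\alpha\in T_d(Y)\setminus T_d(X)$.

Now require that each $V\in\mathbf D$ have a definable subset $f(V)$ with $T_d(f(V))={\mid\!\sim}(V)$. This requirement is necessary, and $f(V)$ is unique. A choice function $\mu$ represents $\mid\!\sim$ iff $\mathrm{cl}(\mu(V))=f(V)$ for all $V$. Such a $\mu$ is CP iff $f$ is.

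If $\mu$ is DP, then $\mu=f$. So for the DP families it remains only to state the required properties of $f$.

For the other two families we argue as in [BN05a, Section 3.2]. The function
$$\mu_f(V)=\{v\in V:v\in f(W)\text{ for all }W\in\mathbf D\text{ with }v\in W\subseteq V\}$$
is coherent, and every coherent representing function satisfies $\mu(V)\subseteq\mu_f(V)\subseteq f(V)$. Thus one exists iff $T(\mu_f(V))=T(f(V))$ for all $V$. All these requirements are first-order. ∎

**Remark 14.** In the full logic $J_3$, we have $\alpha\in T(X)$ iff $\alpha\in T_d(X)$ or $\alpha\vee\neg\alpha\notin T_d(X)$. So $T_d$ is injective on $\mathbf D$ for any set of atoms. The rest of the proof above uses only injectivity. It therefore gives a $2^\kappa$-condition for the PD relations of the full $J_3$ over $\kappa\geq\aleph_0$ atoms.

### 3.3 The case without binary connectives

**Proposition 15.** In $\mathcal J(\mathcal A)$, let $\mathfrak F$ be any family of PD relations that contains all CP PD relations.

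(0) If $|\mathcal A|=\kappa$ is infinite, no $2^\kappa$-condition characterizes $\mathfrak F$. The family of all PD relations is characterized by a $(2^\kappa)^+$-condition.

(1) If $|\mathcal A|=n$ is finite, a first-order condition characterizing $\mathfrak F$ has $\Omega(n/\log n)$ quantifiers. For the family of all PD relations, $10n+8$ quantifiers suffice.

The proof is given at the end of this section, after a construction and three lemmas.

The construction turns a tree into a relation. Suppose that neither $p$ nor $\neg p$ is concluded, and that a chosen valuation contains $p$. Then *some* chosen valuation contains $\neg p$. By coherence, this second valuation is chosen in *every* smaller definable set containing it, where it can force further choices. These two steps will be the two quantifiers in the definition of a safe set. The difficulty is to specify the conclusions of all premise sets without revealing which nodes are winning.

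**Notation 16.** Let $I$ be a non-empty set and $R=\{0,1\}^I$. Let $h$ be a positive even integer or $\omega$. We consider words over $R$ of length at most $h$. Suppose $\mathcal A$ contains distinct atoms
$$g,\quad q,\quad p_d,\ e_d\ \ (0\leq2d\leq h),\quad a_{k,i,b}\ \ (1\leq k\leq h,\ i\in I,\ b\in\{0,1\}),$$
where $d$ and $k$ are integers. All atoms other than $g,q,p_d,e_d$ are *address atoms*. Let $\Lambda$ consist of $g$ and all the literals $p_d,\neg p_d,e_d$. For a word $s=s_1\cdots s_m$, put
$$\begin{aligned}
A(s)&=\{a_{k,i,s_k(i)}:k\leq m,\ i\in I\},\\
\hat s&=A(s)\cup\{\neg a:a\text{ an address atom},\ a\notin A(s)\},\\
G(s)&=\Lambda\cup A(s)\cup\{a_{k,i,b}:k>m\}\cup\{\neg a:a\text{ an address atom}\}.
\end{aligned}$$

We use three direct consequences of these definitions.

- (G0) If $s$ is a prefix of $u$, then $G(u)\subseteq G(s)$.
- (G1) $\hat u\subseteq G(s)$ iff one of $s,u$ is a prefix of the other.
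- (G2) If a valuation $x\subseteq G(s)$ includes $\hat u$, then $x\subseteq\hat u\cup\Lambda$.

For (G2), note that $\hat u$ already contains a literal of every address atom.

**Definition 17.** Let $Z$ be a tree of such words. To each $t\in Z$ of length $2d$, attach the following valuations.

- Its *main* valuations are $\hat t\cup\{p_d,p_{d-1}\}$ and $\hat t\cup\{p_d,\neg p_{d-1}\}$ if $d\geq1$. The root has the single main valuation $\hat\varepsilon\cup\{p_0,g\}$.
- Its *spare* valuations are $\hat t\cup\{e_d,p_d\}$ and $\hat t\cup\{e_d,\neg p_d\}$.

The node $t$ is *tested in $L$* if $G(s)\subseteq L$ for some child $s\in Z$ of $t$.

For a set $S$ of even nodes of $Z$, define $\mu_S([L])$ as follows. If $L$ meets $\{q,\neg q\}$, choose all valuations in $[L]$ that meet $\{q,\neg q\}$. Otherwise, choose the members of $[L]$ of these three kinds:

- singletons $\{a\}$ and $\{\neg a\}$, for $a$ an address atom;
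- spare valuations of nodes not tested in $L$;
- main valuations of nodes that belong to $S$ or are not tested in $L$.

Write $\mu_*$ for this function when $S$ contains all even nodes of $Z$. Call $L$ *full* if $\Lambda\subseteq L$ and $q,\neg q\notin L$. Let $c_Z(L)$ be $\delta(\bigcup\mu_*([L]))$, with all the literals $p_d,\neg p_d$ deleted when $L$ is full. Finally, let ${\mid\!\sim}_Z(\Gamma)=c_Z(L)$, where $M_\Gamma=[L]$.

**Lemma 18.**

(0) If $Z$ is winning, then ${\mid\!\sim}_Z$ is CP PD.

(1) If ${\mid\!\sim}_Z$ is PD, then $Z$ is winning.

(2) For fixed $L$ and $\ell$, the statement $\ell\in c_Z(L)$ has the form $\Phi\wedge\neg\Psi$. Each of $\Phi,\Psi$ is a constant or a disjunction, with at most one term per word, of conjunctions of statements $s\in Z$ and $s\notin Z$.

**Proof.** *Proof of (0).* Let $S$ be safe with $\varepsilon\in S$. We show that $\mu_S$ is coherent, is CP, and represents ${\mid\!\sim}_Z$.

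For coherence, let $x\in\mu_S([L])$ and $x\subseteq L'\subseteq L$. If $L$ meets $\{q,\neg q\}$, so do $x$ and $L'$, and $x$ is chosen in $[L']$. Otherwise, $x$ is chosen in $[L']$ because a node not tested in $L$ is not tested in $L'$.

For CP, suppose $[L]\in\mathbf C$. Then $L$ contains a literal of every atom, in particular of $q$. Hence $\bigcup\mu_S([L])=L$, and so $\mu_S([L])\in\mathbf C$.

It remains to show that $\delta(\bigcup\mu_S([L]))=c_Z(L)$. If $L$ is not full, then either $L$ meets $\{q,\neg q\}$ or no node is tested in $L$. In both cases $\mu_S([L])=\mu_*([L])$.

Let $L$ be full. The two functions differ only on main valuations of nodes other than the root. These consist of address literals, which the singletons supply anyway, and literals of the atoms $p_d$. So it suffices to show that $p_d$ occurs in a member of $\mu_S([L])$ iff $\neg p_d$ does.

Since $\Lambda\subseteq L$, the two spare valuations of a node are chosen together. The same holds for the two main valuations of a node other than the root. This supplies an opposite for every occurrence except that of $p_d$ in a chosen main valuation of a node $t$ of length $2d$.

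Case 1: $t$ is not tested in $L$. Then $\hat t\cup\{e_d,\neg p_d\}$ is chosen.

Case 2: $t$ is tested in $L$. Then $t\in S$, and $G(s)\subseteq L$ for a child $s\in Z$ of $t$. By safety, $s$ has a child $u\in S$. By (G1), the main valuation $\hat u\cup\{p_{d+1},\neg p_d\}$ is included in $L$, so it is chosen.

In both cases $\neg p_d$ occurs, as required.

*Proof of (1).* Let $\mu$ be any coherent function representing ${\mid\!\sim}_Z$. It may choose valuations that Definition 17 does not mention. The following fact controls them.

$(*)$ If $x\in\mu([G(s)])$ and $\ell\in x\cap\Lambda$, then $x$ includes a main or spare valuation containing $\ell$.

Indeed, coherence gives $x\in\mu([x])$. Thus $c_Z(x)=\delta(x)=x$, and so $x\subseteq\bigcup\mu_*([x])$. As $q,\neg q\notin x$, this proves $(*)$.

Let $S$ be the set of even $t\in Z$ such that some member of $\mu([G(t)])$ includes a main valuation of $t$. We have $g\in c_Z(G(\varepsilon))$, so some member of $\mu([G(\varepsilon)])$ contains $g$. By $(*)$, $\varepsilon\in S$.

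To see that $S$ is safe, take $t\in S$ of length $2d$, with witness $x$, and let $s\in Z$ be a child of $t$. By (G0)–(G2),
$$x\subseteq\hat t\cup\Lambda\subseteq G(s)\subseteq G(t).$$
Hence $x\in\mu([G(s)])$. Now $p_d\in x$, but $p_d\notin c_Z(G(s))$ because $G(s)$ is full. So some $y\in\mu([G(s)])$ contains $\neg p_d$.

By (G1), $t$ is the only node of length $2d$ with $\hat t\subseteq G(s)$, and it is tested in $G(s)$. Therefore $e_d\notin c_Z(G(s))$. Since $\neg e_d\notin G(s)$, no member of $\mu([G(s)])$ contains $e_d$.

Apply $(*)$ to $y$ and $\neg p_d$. The resulting valuation cannot be spare, as $e_d\notin y$. It is thus a main valuation of some $u\in Z$ of length $2d+2$. By (G1), $u$ is a child of $s$. By (G0)–(G2), $y\subseteq G(u)\subseteq G(s)$. Coherence gives $y\in\mu([G(u)])$, so $u\in S$.

*Proof of (2).* Consider the statement $\ell\in\bigcup\mu_*([L])$. It is independent of $Z$ if $L$ meets $\{q,\neg q\}$ or $\ell$ is an address literal. Otherwise, it is a disjunction over the even words $t$ for which Definition 17 prescribes a valuation $x$ with $\ell\in x\subseteq L$. The term for $t$ is "$t\in Z$" if some such $x$ is main. If all are spare, the term is "$t\in Z$, and $s\notin Z$ for each child $s$ of $t$ with $G(s)\subseteq L$".

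Take this statement as $\Phi$, and the one for $\bar\ell$ as $\Psi$. For the literals deleted when $L$ is full, take $\Phi$ to be false. ∎

The next lemma uses a known method: diagonalization through the fixed point of a contracting reduction. Arnold [Arn99] applied it to parity games on binary trees. We give the proof for our setting.

**Lemma 19.** Let $R$ have infinite cardinality $\lambda$. No expression of width $\lambda$ in the statements "$s\in Y$" holds for a tree $Y$ over $R$ exactly when $Y$ is winning.

**Proof.** Fix an element $0\in R$. We may push negations down to the basic statements, and index conjunctions and disjunctions by subsets of $R$.

For an expression $\Phi$, an even word $t$ and a set $Y$ of words, define a set $Z(\Phi,t,Y)$ of extensions of $t$ by induction on $\Phi$.

- If $\Phi$ is "$s\in Y$" or "$s\notin Y$", let $m=2|s|$. Take $t,t0,\dots,t0^m$, and add $t0^{m+1}$ iff $\Phi$ is false of $Y$.
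- If $\Phi=\bigwedge_{r\in J}\Phi_r$, take $t$, the words $tr$, and the sets $Z(\Phi_r,tr0,Y)$, for $r\in J$.
- If $\Phi=\bigvee_{r\in J}\Phi_r$, take $t$, $t0$, and the sets $Z(\Phi_r,t0r,Y)$, for $r\in J$.

The same induction gives two properties.

(i) After the prefixes of $t$ are added, $t$ is winning in $Z(\Phi,t,Y)$ iff $\Phi$ is true of $Y$.

(ii) Whether a word of length $n$ belongs to $Z(\Phi,t,Y)$ depends only on the members of $Y$ of length less than $n$.

In the basic case, (i) holds because a finite path is winning iff its last node is even, and (ii) holds because $t0^{m+1}$ is longer than $s$. In the other cases, (i) follows from the observations after Definition 9, and (ii) is inherited from the $\Phi_r$.

If the lemma fails, some $\Phi$ is true of a tree exactly when that tree is not winning. By (ii), recursion on length defines a set $Y$ with $Y=Z(\Phi,\varepsilon,Y)$. This set is a tree. By (i), it is winning iff it satisfies $\Phi$, which is a contradiction. ∎

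For finite structures we use the standard connection between first-order sentences and circuits [Ajt83, FSS84]. Circuits have AND and OR gates of unbounded fan-in, with negations on the inputs. Håstad [Hås86] proved that, for an absolute constant $c>0$, a circuit of depth $d\geq2$ computing the parity of $N\geq2$ bits has at least $2^{cN^{1/(d-1)}}$ gates.

**Lemma 20.** Fix a constant $b$. Consider a finite structure whose three sorts each have at most $N^b$ elements, and regular relations ${\mid\!\sim}_z$ for $z\in\{0,1\}^N$. Suppose each table entry is computed from $z$ by a circuit of depth at most 3 and size at most $N^b$. If a first-order condition with $k$ quantifiers holds of ${\mid\!\sim}_z$ exactly for even $z$, then $k=\Omega(\log N/\log\log N)$.

**Proof.** Expand the quantifiers into $k$ levels of gates. At each of the at most $N^{bk}$ leaves there remains a Boolean function of at most $k^2$ entries. Write it in disjunctive normal form, and insert the circuits for the entries and their negations.

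This computes parity in depth at most $k+5$ and size $2^{O(k^2+k\log N)}$. If $k>\log N$, we are done. Otherwise, Håstad's bound gives $N^{1/(k+4)}=O(\log^2N)$, and the claim follows by taking logarithms. ∎

**Proof of Proposition 15.** By Lemma 18 (0) and (1), ${\mid\!\sim}_Z\in\mathfrak F$ iff $Z$ is winning.

*Proof of (0).* Put $\lambda=2^\kappa$. In Notation 16, take $|I|=\kappa$ and $h=\omega$. This requires only $\kappa$ atoms, while $R$ and the set of words both have cardinality $\lambda$.

Suppose a $\lambda$-condition characterizes $\mathfrak F$. Replace its basic statements by the expressions of Lemma 18 (2). The result has width $\lambda$ and holds of a tree exactly when it is winning. This contradicts Lemma 19. The upper bound is Proposition 12 (1).

*Proof of (1).* For large $n$, take $|I|=1$, $K=\lfloor(n-4)/6\rfloor$, $h=2K$ and $N=2^K$. Notation 16 requires $6K+4\leq n$ atoms. Each sort has at most $4^n\leq2^{18}N^{12}$ elements.

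Use the relations associated with the trees $Z_z$. By Lemma 18 (2), their entries have circuits of depth 3 and size $O(N^2)$. Lemma 20 gives the lower bound. Chains in $\mathbf D$ have at most $2n+1$ members, so Proposition 12 (2) gives the upper bound. ∎

**Remark 21.** Let $|\mathcal A|=\kappa$ be infinite and $\lambda=2^\kappa$. For each $\xi<\lambda^+$, some relation in $\mathcal J(\mathcal A)$ satisfies $(P_\xi)$ and is not PD. Otherwise $(P_\xi)$ would be a characterizing $\lambda$-condition. So the iteration of Definition 11 cannot be stopped at any fixed stage below $\lambda^+$.

Also, every family of relations has a $2^\lambda$-condition, namely the disjunction of the complete descriptions of its members. Thus, if $2^\lambda=\lambda^+$, no characterization of the PD relations has smaller width than a list of them.

### 3.4 The case without double negation

Classical conjunction and disjunction do not by themselves restore a first-order characterization. We use structures in which only atoms can be concluded.

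**Definition 22.** A *test structure* has a finite set $\mathcal V$ of valuations. Its atoms are certain pairs $p=(Q,P)$ of disjoint subsets of $\mathcal V$, with
$$M_p=\mathcal V\setminus P,\qquad M_{\neg p}=\mathcal V\setminus Q.$$
For non-atomic $\alpha$, put $M_{\neg\alpha}=\mathcal V$. The language has $\wedge$, interpreted by $(\wedge)$. It may also have $\vee$, interpreted by $(\vee)$.

A test structure satisfies $(A1)$ and excluded middle. The set $T_d(X)$ consists of the atoms $(Q,P)$ such that $X$ meets $Q$ and misses $P$. Every valuation satisfies both $\neg\neg p$ and its negation. Hence $\mathbf C=\emptyset$, and every choice function is CP.

**Proposition 23.** For each $K\geq1$ there is a structure with $10K+1$ valuations, satisfying $(A2)$, $(\wedge)$ and $(\vee)$, in which the PD, CP PD, DP PD and CP DP PD relations coincide. A first-order condition characterizing them has $\Omega(K/\log K)$ quantifiers.

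**Proof.** Take valuations $x_0,\dots,x_{2K}$ and $y_{k,b},a_{k,b}$, for $1\leq k\leq2K$ and $b\in\{0,1\}$. Form the test structure with $\vee$ and the following atoms:

- $(\emptyset,\{v\})$ for each valuation $v$;
- $\rho=(\{x_0\},\emptyset)$ and $\tau=(\{x_{2K}\},\emptyset)$;
- $(\{y_{k,b}\},\{x_k,a_{k,1-b}\})$ for all $k,b$;
- $(\{x_{k-1}\},\{y_{k,b}\})$ for odd $k$ and both values of $b$;
- $(\{x_{k-1}\},\{y_{k,0},y_{k,1}\})$ for even $k$.

The first kind makes every set of valuations definable. So every choice function is DP and CP, and the four families coincide. Call the atoms of the last three kinds *rules*. A rule $(\{v\},P)$ is outside $T_d(X)$ iff $v\in X$ implies that $X$ meets $P$.

Fix $z\in\{0,1\}^N$, where $N=2^K$. Call $U\subseteq\mathcal V$ *large* if it contains all $x_k$ and $y_{k,b}$. Call $U$ *clean* if every binary word $s$ of length $2K$ with $\{a_{k,s_k}:1\leq k\leq2K\}\subseteq U$ belongs to $Z_z$. Define
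$${\mid\!\sim}_z(U)=\begin{cases}T_d(U)&\text{if $U$ is not large},\\ \{\rho,\tau\}&\text{if $U$ is large and clean},\\ \{\rho\}&\text{otherwise}.\end{cases}$$
Each entry is a constant or a conjunction of bits of $z$ and their negations. The sorts have size $N^{O(1)}$. By Lemma 20, it suffices to show that ${\mid\!\sim}_z$ is PD iff $z$ is even.

For large $U$, define the valuations *good in $U$* by downward recursion:

- $x_{2K}$ is good in $U$ iff $U$ is clean;
- $y_{k,b}$ is good in $U$ iff $x_k$ is good in $U\setminus\{a_{k,1-b}\}$;
- for odd $k$, $x_{k-1}$ is good in $U$ iff both $y_{k,0}$ and $y_{k,1}$ are;
- for even $k$, $x_{k-1}$ is good in $U$ iff at least one of them is.

By induction, goodness passes to large subsets. For a binary word $s$, put $U_s=\mathcal V\setminus\{a_{k,1-s_k}:k\leq|s|\}$. If $|s|=2K$, then $U_s$ is clean iff $s\in Z_z$. Downward induction now shows that $x_{|s|}$ is good in $U_s$ iff the subformula at $s$ in Notation 10 is true. In particular, $x_0$ is good in $\mathcal V$ iff $z$ is even.

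Direction "$\leftarrow$". Suppose $z$ is even. For large $U$, let $\mu(U)$ consist of the good valuations and all $a_{k,b}\in U$. For other $U$, let $\mu(U)=U$. This function is coherent, because goodness passes to large subsets.

Let $U$ be large. Then $x_0$ is chosen, and $x_{2K}$ is chosen iff $U$ is clean. If $y_{k,b}$ is chosen, then either $a_{k,1-b}$ belongs to $U$ and is chosen, or $x_k$ is good in $U$ and is chosen. So the rule for $y_{k,b}$ is outside $T_d(\mu(U))$. The other rules are outside it by the definition of goodness. Thus $\mu$ represents ${\mid\!\sim}_z$.

Direction "$\to$". Let a coherent $\mu$ represent ${\mid\!\sim}_z$. We show by downward induction that every $x_k$ or $y_{k,b}$ chosen in a large $U$ is good in $U$.

For $x_{2K}$, this follows from the entry for $\tau$. If $y_{k,b}\in\mu(U)$, then coherence gives $y_{k,b}\in\mu(U')$, where $U'=U\setminus\{a_{k,1-b}\}$. Its rule forces $x_k\in\mu(U')$, so $y_{k,b}$ is good in $U$. For $x_{k-1}$, apply its rules in $U$.

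Finally, $\rho\in{\mid\!\sim}_z(\mathcal V)$ gives $x_0\in\mu(\mathcal V)$. Hence $z$ is even. ∎

### 3.5 The definability preserving case, with or without local monotonicity

In [BN05a], definability preservation leads to simpler conditions. In general structures it can make recognition harder than the polynomial bound of Proposition 12 (2).

**Proposition 24.** For each of the four DP families, deciding whether a table belongs to the family is NP-complete, even in finite structures satisfying $(A2)$ and $(\wedge)$. No fixed number of quantifiers suffices to characterize the family in all such structures.

**Proof.** Membership in NP follows by guessing $\mu:\mathbf D\to\mathbf D$. For hardness, we reduce from graph 3-colourability [GJS76].

*The structure.* Fix $m\geq3$ vertices. Below, $u,v$ are distinct vertices, $uv$ is their unordered pair, and $c,c'\in\{1,2,3\}$ are colours. The valuations are $o$, $x_{u,c}$, $y_{u,v,c}$ and $w_{uv}$. Let $X$ be the set of all $x_{u,c}$, and write $U^-=U\setminus X$. Put
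$$\begin{aligned}
B_{u,c}&=\{x_{u,c}\}\cup\{y_{u,v,c}:v\neq u\},\\
E_{uv}&=\{w_{uv}\}\cup\{y_{u,v,c},\,y_{v,u,c}:c=1,2,3\},\\
V_u&=\{x_{u,1},x_{u,2},x_{u,3}\}\cup\textstyle\bigcup_{v\neq u}E_{uv}.
\end{aligned}$$
Let $\mathbf G$ consist of:

- the sets $\mathcal V,\ \mathcal V^-,\ V_u,\ V_u^-,\ B_{u,c},\ B_{u,c}^-,\ E_{uv}$;
- the pairs $\{y_{u,v,c},y_{v,u,c'}\}$ with $c\neq c'$;
- the singletons included in $\mathcal V^-$, and $\emptyset$.

This family is closed under intersection. Indeed, $V_u\cap V_v=E_{uv}$ and $B_{u,c}\cap V_v=B_{u,c}\cap E_{uv}=\{y_{u,v,c}\}$. Any other two of the sets $V_u,B_{u,c},E_{uv}$ are nested or disjoint. The family is also closed under $U\mapsto U^-$ and contains all subsets of the listed pairs.

Take the test structure without $\vee$ whose atoms are $(\mathcal V,\emptyset)$, $(X,\emptyset)$, and $(\emptyset,\mathcal V\setminus U)$ for $U\in\mathbf G$. Then $\mathbf D=\mathbf G$, and each sort has $O(m^2)$ elements. The set $T_d(Y)$ records only whether $Y$ is non-empty and whether it meets $X$.

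*The relation.* For a graph $H$ on our vertices, put
$${\mid\!\sim}_H(U)=\begin{cases}T_d(\{o\})&\text{if }U=\mathcal V,\\ \emptyset&\text{if }U=\{w_{uv}\}\text{ and $uv$ is an edge},\\ T_d(U)&\text{otherwise}.\end{cases}$$
We show that ${\mid\!\sim}_H$ belongs to any given one of the four families iff $H$ is 3-colourable.

Direction "$\to$". Let a coherent DP function $\mu$ represent ${\mid\!\sim}_H$, and let $uv$ be an edge. Then $\mu(\{w_{uv}\})=\emptyset$. By coherence, $w_{uv}$ is never chosen.

So $\mu(V_u)$ is a proper definable subset of $V_u$ meeting $X$. It must equal $B_{u,\chi(u)}$ for a unique colour $\chi(u)$, and likewise for $v$. By coherence, $\mu(E_{uv})$ contains $y_{u,v,\chi(u)}$ and $y_{v,u,\chi(v)}$. Being a proper definable subset of $E_{uv}$, it is one of the listed pairs. Hence $\chi(u)\neq\chi(v)$. Isolated vertices can be coloured arbitrarily.

Direction "$\leftarrow$". Given a proper colouring $\chi$, put
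$$\mu(\mathcal V)=\mu(\mathcal V^-)=\{o\},\qquad\mu(V_u)=B_{u,\chi(u)},\qquad\mu(V_u^-)=B_{u,\chi(u)}^-.$$
For each edge $uv$, put $\mu(E_{uv})=\{y_{u,v,\chi(u)},y_{v,u,\chi(v)}\}$ and $\mu(\{w_{uv}\})=\emptyset$. Elsewhere put $\mu(U)=U$. This function is DP and CP, and it represents ${\mid\!\sim}_H$.

Coherence needs checking only when the smaller set $U$ has $\mu(U)\neq U$. Every such inclusion lies in a chain
$$\{w_{uv}\}\subset E_{uv}\subset V_u^-\subset V_u\subset\mathcal V,$$
or in this chain with $\mathcal V^-$ in place of $V_u$. Along these chains, coherence follows directly from the displayed values.

For LM, note that $\mu(\mu(U))=\mu(U)$ always. A definable set lies strictly between $\mu(U)$ and $U$ only when $U=\mathcal V$. That set is $\mathcal V^-$, which has the same choice. So $\mu$ is LM.

*The quantifier bound.* Let $z\in\{0,1\}^N$ with $N\geq3$. Take vertices $u_i,u_i'$ for $i$ modulo $N$, and a hub adjacent to all of them. If $z_i=1$, join $u_i$ to $u_{i+1}$. If $z_i=0$, join both to $u_i'$. The resulting graph is 3-colourable iff the cycle through the $u_i$ has even length, that is, iff $z$ is even.

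The structure depends only on $m=2N+1$, and each table entry depends on at most one bit of $z$. Lemma 20 therefore gives $\Omega(\log m/\log\log m)$ quantifiers. ∎

## 4 Conclusion

The characterizations of plain preferential relations in [BN05a] hold in every semantic structure. Their discriminative counterparts cannot be made equally general with conditions of the same kind. In $J_3$ with negation only, the PD relations require width exactly $(2^\kappa)^+$ over $\kappa\geq\aleph_0$ atoms. Over $n$ atoms, a first-order characterization of their tables requires between $\Omega(n/\log n)$ and $O(n)$ quantifiers.

Under $(A1)$ and $(A2)$, the laws of conjunction and double negation suffice for first-order characterizations of all six families. Omitting the first destroys this for the two families without DP, and omitting the second destroys it for all six.

Two questions remain open. The first is to close the logarithmic gap in Proposition 15 (1). The second is whether, in infinite structures with $\kappa$ formulas and at most $2^\kappa$ valuations, the law $(\vee)$ alone guarantees a $2^\kappa$-condition for the PD relations.
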